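\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{rem}{Remark}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\Sort}{\textsc{Sort}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\begin{document}

\begin{center}
{\Large\bf Interleaving of domains and the complexity\\[1mm] of sortedness constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\rule{\textwidth}{0.5mm}

\noindent{\bf Abstract}

Rusu proved that testing whether {\sf sort}$(U,V)$ has a support is NP-complete, even when the domains in $U$ are pairwise disjoint. We ask which ways of interleaving the domains cause this hardness. We consider instances where any two domains in $U$ are equal or disjoint, and those in $V$ are arbitrary. The domains of the non-fixed variables of $U$ then spell a word along the integer line, the \emph{pattern}. The complexity is governed by the treewidth $t$ of a graph attached to this word. Domain consistency takes polynomial time of degree $O(t)$, while for every pattern, monotone circuits testing for a support need degree $t/\mathrm{polylog}\,t$. Assuming FPT$\neq$W[1], a recursively enumerable class of patterns closed under subwords is tractable if and only if $t$ is bounded on it. When a single word is forbidden, the problem is polynomial if the repeated letters of that word spell $\mathtt{aa}$, $\mathtt{abab}$ or nothing. Otherwise it is NP-complete, even for pairwise disjoint domains of at most two values in $U$. Two forbidden words can give a problem that is quasi-polynomial, but not polynomial unless FPT$=$W[1].

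\noindent\rule{\textwidth}{0.5mm}

\section{Introduction}

When a global constraint is intractable, one looks for classes of domains on which it can still be propagated completely. For the constraint {\sf sort}$(U,V)$ \cite{older}, which states that the list $V$ is the sorted version of the list $U$, a support is found in polynomial time when all domains are intervals \cite{guernalec,mehlhorn}. Rusu \cite{rusu} showed that the problem is NP-complete for general domains, and remains so when the domains in $U$ are pairwise disjoint. She deduced the same for {\sf sort}$(U,V,P)$ \cite{zhou} and for the stable variant {\sf keysorting} (see \cite{pearl}).

Variables with disjoint domains never compete for a value. The only structure left in $U$ is the order in which their values alternate along the line, and this order is a word, which we call the pattern. It is thus natural to ask \emph{which patterns make sortedness hard}. To our knowledge, this question has not been considered.

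We answer it for instances where any two domains in $U$ are equal or disjoint, and the domains in $V$ are arbitrary. Fixed variables do not appear in the pattern. We define the width of a pattern as the treewidth of an associated graph, and obtain four results.
\begin{itemize}
\item For each pattern of width $t$, the optimal exponent of monotone circuits testing for a support lies between $t/\mathrm{polylog}\,t$ and $2t+3$ (Theorem~\ref{t:exp}).
\item Assuming FPT$\neq$W[1], a recursively enumerable class of patterns closed under subwords is tractable exactly when its width is bounded (Theorem~\ref{t:class}).
\item Forbidding one word gives a polynomial or an NP-complete problem, according to an explicit criterion (Theorem~\ref{t:one}). The hard cases need only pairwise disjoint domains of at most two values in $U$, which strengthens Rusu's theorem.
\item Forbidding both $\mathtt{abcabc}$ and $\mathtt{abcdefcbafed}$ gives a problem that is quasi-polynomial, but not polynomial unless FPT$=$W[1]. A larger finite list of words has the same effect for pairwise disjoint domains (Theorem~\ref{t:two}).
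\end{itemize}
The lower bounds in the first two results use many variables with the same domain.

These statements have models for other problems. Grohe, Schwentick and Segoufin \cite{gss} proved that treewidth determines the tractable classes of constraint graphs. Marx \cite{marx} bounded the exponent from below under the Exponential Time Hypothesis. A refutation of that hypothesis appeared in 2026 \cite{eth}, and we do not use it. Jel\'inek and Kyn\v{c}l \cite{jk} gave a dichotomy for permutation pattern matching with one forbidden pattern. Samer and Szeider \cite{ss} studied the extended global cardinality constraint through the treewidth of its variable--value graph. For disjoint domains that graph is a forest, and the width comes from the order of the values. Our main step is to show that the ranks in a single sorted list can carry arbitrary binary constraints through any pattern of large width.

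Section~\ref{s:def} contains the definitions. Section~\ref{s:links} gives the algorithm and the reductions. Section~\ref{s:width} studies the width of patterns, and Section~\ref{s:mon} proves the circuit bound that we need. The theorems are deduced in Section~\ref{s:main}, and Section~\ref{s:conc} lists open questions.

\section{Constraints, patterns and width}\label{s:def}

Let $U=(u_1,\ldots,u_n)$ and $V=(v_1,\ldots,v_n)$ be variables with finite integer domains. The domains are listed explicitly, and $N$ denotes the size of the instance. We write $[l..r]$ for the set of integers from $l$ to $r$. A \emph{support} of {\sf sort}$(U,V)$ assigns to each variable a value of its domain so that $V$ is the non-decreasing rearrangement of $U$. Enforcing \emph{domain consistency} means deleting from each domain the values that the variable takes in no support. The \emph{values} of the instance are the elements of $\bigcup_i\Dom(u_i)$. All other integers may be deleted from the domains in $V$.

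An instance is \emph{partitioned} if any two domains in $U$ are equal or disjoint. Give a different letter to each distinct domain in $U$ having at least two values. The \emph{pattern} of the instance is obtained by listing the values of these domains in increasing order, and replacing each value by its letter. For example, the domains $\{1,5\}$, $\{1,5\}$, $\{3\}$, $\{4,6,9\}$ have pattern $\mathtt{ababb}$.

A word $w$ \emph{contains} a word $\tau$, and $\tau$ is a \emph{subword} of $w$, if some subsequence of $w$ equals $\tau$ up to a one-to-one renaming of the letters. Otherwise $w$ \emph{avoids} $\tau$. This is the usual containment of set partitions \cite{klazar}. The set of words avoiding all of $\tau_1,\tau_2,\ldots$ is denoted $\Av(\tau_1,\tau_2,\ldots)$. Two letters \emph{cross} if their occurrences contain $\mathtt{abab}$. For a set $\cC$ of words, we study the following problem.
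\medskip

\noindent$\Sort(\cC)$

\noindent{\bf Instance:} A partitioned instance whose pattern is contained in a word of $\cC$.

\noindent{\bf Question:} Does {\sf sort}$(U,V)$ have a support?
\medskip

We attach two graphs to a word $w=w_1\ldots w_\ell$.
\begin{itemize}
\item The graph $G(w)$ has one vertex for each position $x\in[1..\ell]$ and one for each letter. \emph{Path edges} join consecutive positions, and a \emph{spoke} joins each position $x$ to the letter $w_x$. The \emph{width} of $w$ is the treewidth $\tw(G(w))$.
\item The \emph{tour graph} $T(w)$ is the directed multigraph on the letters that has, for each $x\in[1..\ell-1]$, an arc numbered $x$ from $w_x$ to $w_{x+1}$. It arises from $G(w)$ by contracting the spokes. Its minors and its treewidth are those of the underlying simple graph.
\end{itemize}

Fix the domains in $U$, and take a Boolean input $z_{j,x}$ for each $j\in[1..n]$ and each value $x$. A \emph{checker} is a monotone circuit (binary AND and OR gates, and constants) deciding whether a support exists when $\Dom(v_j)=\{x\mid z_{j,x}=1\}$ for all $j$. Any CNF decomposition on which unit propagation detects the absence of a support yields a checker of polynomially related size \cite{bknw}. Let $s_w(n)$ be the least $s$ such that every partitioned $U$, with at most $n$ variables and with pattern contained in $w$, has a checker with at most $s$ gates. The \emph{exponent} of $w$ is
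\[\ex(w)=\limsup_{n\to\infty}\ \log s_w(n)/\log n.\]

We use five known results on treewidth.
\begin{itemize}
\item[(R1)] A graph of treewidth $k\geq2$ has a topological minor with maximum degree at most 3, with $k^{O(1)}$ vertices, and of treewidth $\Omega(k/\log^{O(1)}k)$ \cite{cc}.
\item[(R2)] For each $m$, every graph of large enough treewidth has the $m\times m$ grid as a minor \cite{rs}.
\item[(R3)] If $\tw(H)\geq k$, one can choose a component $\beta(X)$ of $H-X$ for every set $X$ of at most $k$ vertices, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$ \cite{st}.
\item[(R4)] Suppose that for every vertex set $W$ of $H$, one can delete at most $s$ vertices so that no component has more than $3|W|/4$ vertices of $W$. Then $\tw(H)=O(s)$. (See \cite[Chapter 7]{book} for the ratio $1/2$, which three rounds of deletions achieve.)
\item[(R5)] If a graph is drawn with its vertices on a circle and with straight edges, each crossed at most $k\geq1$ times, then its treewidth is $O(k)$ \cite{wt}.
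\end{itemize}

\section{Links between sortedness, circulations and binary constraints}\label{s:links}

We begin with the algorithm.

\begin{claim}\label{c:dp}
Consider a partitioned instance with $\ell$ values, whose pattern has width at most $t$, where $t\geq1$. One can test for a support and enforce domain consistency in time $N^{O(t)}$, and there is a checker with $O(t\ell(n+1)^{2t+2})$ gates.
\end{claim}

\pf Rename the values $1,\ldots,\ell$ in increasing order. Define $w$ like the pattern, but with letters for the singleton domains too. This only subdivides edges and adds pendant trees, so $\tw(G(w))\leq t$. Let $\mu(a)$ be the number of variables whose domain has letter $a$. Let $F_x$ stand for the number of variables of $U$ with value at most $x$. A support exists if and only if there are integers $0=F_0\leq F_1\leq\ldots\leq F_\ell\leq n$ such that
\begin{itemize}
\item[(i)] $\sum_{x:\,w_x=a}(F_x-F_{x-1})=\mu(a)$ for each letter $a$;
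\item[(ii)] for each $x$, we have $x\in\Dom(v_j)$ whenever $F_{x-1}<j\leq F_x$.
\end{itemize}

Compute a tree decomposition of $G(w)$ of width at most $t$ in time $N^{O(t)}$ \cite{acp}. Make it nice, with $O(t\ell)$ nodes, an empty root bag, and each edge introduced once \cite{book}. A \emph{state} of a node gives to each position $x$ of the bag a pair $0\leq l_x\leq r_x\leq n$ standing for $(F_{x-1},F_x)$, with $l_1=0$. It gives to each letter $a$ of the bag a number $s_a\in[0..n]$. The state is \emph{feasible} if pairs can be given to the positions forgotten in the subtree of the node so that:
\begin{itemize}
\item $r_x=l_{x+1}$ for each path edge introduced in the subtree;
\item the sum of $r_x-l_x$ over the spokes at $a$ introduced in the subtree is $s_a$ if $a$ is in the bag, and $\mu(a)$ if $a$ has been forgotten;
\item $z_{j,x}=1$ for each forgotten position $x$ and each $j\in[l_x+1..r_x]$.
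\end{itemize}
A support exists exactly when the state of the root is feasible.

At a join node, the children have the same pairs and their numbers $s_a$ add up, so there are at most $(n+1)^{2t+2}$ combinations. At a node forgetting $x$, we take an OR, over the pairs $(l_x,r_x)$, of the feasibility of the child state AND the conjunction of the $z_{j,x}$ with $l_x<j\leq r_x$. These conjunctions cost $O(n^2)$ gates for each $x$. The other nodes copy or discard entries. This gives the checker and the test.

To test the value $x$ for $v_j$, reduce $\Dom(v_j)$ to $\{x\}$. To test $x\in\Dom(u_i)$, require $l_x<r_x$. This is enough because variables with equal domains are interchangeable. \epf

The lower bounds go through the following problem. A \emph{circulation} gives to each arc an integer, possibly negative, so that inflow equals outflow at each vertex.
\medskip

\noindent{\sc ListCirculation}

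\noindent{\bf Instance:} A word $w$ of length $\ell$, an integer $M\geq1$, and a list $S_x\subseteq[-M..M]$ for each arc $x$ of $T(w)$.

\noindent{\bf Question:} Is there a circulation $f$ on $T(w)$ with $f_x\in S_x$ for all $x$?
\medskip

From such an instance we build $U$ and $V$, with $n=(2M+1)\ell-1$, as follows.
\begin{itemize}
\item For each letter $a$ occurring $k$ times, $U$ has $2Mk$ variables with domain $\{2x\mid w_x=a\}$.
\item For each arc $x$, $U$ has one variable fixed to $2x+1$, called the \emph{probe} $x$.
\item $\Dom(v_j)=\{2,4,\ldots,2\ell\}\cup\{2x+1\mid j-(2M+1)x\in S_x\}$.
\end{itemize}
This instance is partitioned, and its pattern is contained in $w$.
\medskip

\noindent{\bf Example.} For $w=\mathtt{abab}$, the circulations are the triples with $f_2=f_1+f_3$. With $M=1$, there are four variables with domain $\{2,6\}$, four with domain $\{4,8\}$, and probes with values $3,5,7$. The circulation $(1,1,0)$ corresponds to the sorted list $2,2,2,3,4,4,5,6,7,8,8$, where the probes have ranks $3+f_1$, $6+f_2$ and $9+f_3$.

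\begin{claim}\label{c:circ}
The constraint {\sf sort}$(U,V)$ has a support if and only if the instance of {\sc ListCirculation} has a solution.
\end{claim}

\pf Given an assignment of $U$, let $n_x$ variables have the value $2x$, and put $f_x=\sum_{x'\leq x}(n_{x'}-2M)$. Then $f_0=f_\ell=0$. At a letter $a$, outflow minus inflow is
\[\sum_{x:\,w_x=a}(f_x-f_{x-1})=\sum_{x:\,w_x=a}(n_x-2M)=0,\]
so $f$ is a circulation. Conversely, every circulation with values in $[-M..M]$ arises in this way. Indeed, with $f_0=f_\ell=0$, the numbers $n_x=2M+f_x-f_{x-1}$ are non-negative and have the right sum for each letter.

The probe $x$ has rank $\sum_{x'\leq x}n_{x'}+x=(2M+1)x+f_x$, and even values are allowed at all ranks. Hence the assignment extends to a support if and only if $f_x\in S_x$ for all $x$. \epf

\begin{rem}\label{r:copies}\rm
If each letter occurs exactly twice in $w$, the domains in $U$ can be made pairwise disjoint. Replace each even value by a block of $4M$ consecutive values allowed at all ranks, shifting the other values accordingly. The $i$-th variable of a letter receives the $i$-th value of the first block of this letter. In the second block, it receives either the $i$-th value (\emph{crossing copies}) or the $(4M+1-i)$-th value (\emph{nested copies}). The ranks of the probes depend only on the blocks chosen by the variables, so Claim~\ref{c:circ} holds for both rules.
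\end{rem}

A \emph{binary CSP} on a simple graph $H$, with $D$ values, has a relation $R_e\subseteq[1..D]^2$ for each edge $e=yy'$. A solution is a map $\varphi$ from the vertices to $[1..D]$ with $(\varphi(y),\varphi(y'))\in R_e$ for all edges.

To simulate it, each edge will announce a value for each of its ends, and conservation at a vertex will force the announcements to agree. The flow used for this test has to return through the rest of the graph without disturbing the other tests. We therefore call a vertex set $Q$ \emph{removable} if it is independent and $H-Q$ is non-empty and connected.

\begin{claim}\label{c:csp}
Let $H$ have $h$ vertices, all of degree 2, 3 or 4. Suppose we are given a partition of its vertices into $c$ removable sets, and a model of $H$ as a minor of $T(w)$. Then every binary CSP on $H$ with $D$ values can be transformed into an equivalent partitioned instance, with pattern contained in $w$, with $2|w|-1$ values and with
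\[n\leq3|w|(4hD+1)^{3c},\]
in time polynomial in this bound. The domains in $U$ do not depend on the relations. Each input $z_{j,x}$ is a constant or the truth value of one statement ``$(\alpha,\alpha')\in R_e$''.
\end{claim}

\pf Let $Q_1,\ldots,Q_c$ be the partition, and put $B=4hD+1$ and $M=B^{3c}$. We write integers in base $B$ with $3c$ signed digits from $[-hD..hD]$, indexed by the pairs $(i,k)$ with $i\in[1..c]$ and $k\in\{2,3,4\}$. Such an integer has absolute value less than $M/4$. If a signed sum of at most four of them is zero, then it is zero in each digit, because each digit sum has absolute value less than $B$. In particular the digits of an integer are unique.

Identify each edge of $H$ with the arc representing it in the model. At each vertex $y$, number the incident edges from 1 to $\deg y$. Let $y\in Q_i$ be an end of $e$. An integer carried by $e$ \emph{announces} $\alpha\in[1..D]$ at $y$ if, for each $k\in\{2,3,4\}$, the amount that it sends out of $y$ in digit $(i,k)$ is
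\[\left\{\begin{array}{rl}
\alpha&\mbox{if $e$ has number 1 at $y$ and $k\leq\deg y$,}\\
-\alpha&\mbox{if $e$ has number $k$ at $y$,}\\
0&\mbox{otherwise.}
\end{array}\right.\]
Since $\deg y\geq2$, an integer announces at most one value at $y$.

The list of $e=yy'$ consists of the integers announcing some $\alpha$ at $y$ and some $\alpha'$ at $y'$ with $(\alpha,\alpha')\in R_e$. Their other digits are free. Choose a spanning tree in each branch set of the model, and give its arcs the list $[-M..M]$. All remaining arcs get the list $\{0\}$.

Suppose a circulation respects the lists. Summing over each branch set gives a circulation on $H$, which is then a circulation in each digit. At $y\in Q_i$, and for $2\leq k\leq\deg y$, conservation in digit $(i,k)$ says that edges 1 and $k$ announce the same value. So all edges at $y$ announce one value $\varphi(y)$, and $\varphi$ is a solution.

Conversely, let $\varphi$ be a solution, and fix a digit $(i,k)$. For each $y\in Q_i$ with $\deg y\geq k$, send $\varphi(y)$ units around a cycle that leaves $y$ by edge 1, follows a path in $H-Q_i$, and returns by edge $k$. This cycle exists because $Q_i$ is removable, and it meets $Q_i$ only in $y$. The total on each edge lies in $[-hD..hD]$. Combining the digits gives a circulation on $H$ in which every edge announces $\varphi(y)$ at each of its ends $y$. It extends to $T(w)$ along the chosen trees. A tree arc carries a signed sum of at most four edge values, which lies in $[-M..M]$.

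It remains to apply Claim~\ref{c:circ}. The last assertion holds because an integer announces at most one pair on a given edge. \epf

\section{Patterns of large and of small width}\label{s:width}

We first look for graphs to which Claim~\ref{c:csp} applies with a small $c$.

\begin{claim}\label{c:rem}
The vertices of the $m\times m$ grid, $m\geq2$, can be partitioned into four removable sets. Those of a 3-connected cubic graph with $h$ vertices can be partitioned into $O(\log h)$ removable sets.
\end{claim}

\pf In the grid, classify the vertices by the parities of their two coordinates. Each class is independent. After its deletion, some row and some column are intact, and every remaining vertex lies on an intact row or column. So the rest is connected.

Let $H$ be 3-connected and cubic, and let $X$ be a non-empty vertex set. Take an inclusion-maximal removable subset $Q$ of $X$. It is non-empty, since single vertices are removable. A vertex of $X\setminus Q$ with no neighbour in $Q$ is a cut vertex of $H-Q$. Having degree 3, it is an end of a bridge of $H-Q$.

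Let $H-Q$ have $b$ bridges. Deleting them leaves $b+1$ components, and at least three edges of $H$ leave each component. Thus $3(b+1)\leq2b+3|Q|$, and $b\leq3|Q|$. It follows that $|X|\leq|Q|+3|Q|+2b\leq10|Q|$. Start with all the vertices as $X$, and repeat with $X\setminus Q$. The process ends after $O(\log h)$ rounds. \epf

\begin{claim}\label{c:thin}
A word $w$ of width $t$, with $t$ large enough, has a subword $w'$ in which each letter occurs at most three times and $\tw(T(w'))\geq t/\log^{O(1)}t$. Moreover, $T(w')$ has a 3-connected cubic minor with $t^{O(1)}$ vertices and treewidth at least $t/\log^{O(1)}t$.
\end{claim}

\pf By (R1), $G(w)$ has a subgraph $S$ of maximum degree 3 and treewidth at least $t/\log^{O(1)}t$. Let $w'$ consist of the positions whose spoke belongs to $S$. Each letter occurs at most three times in $w'$. Apart from isolated vertices, $S$ is a subgraph of a subdivision of $G(w')$ extended by two pendant paths, so $\tw(G(w'))\geq\tw(S)$.

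In a tree decomposition of $T(w')$, add to each bag the positions of its letters. We get a tree decomposition of $G(w')$, so $\tw(G(w'))+1\leq4(\tw(T(w'))+1)$. This proves the first statement.

The graph $T(w')$ is a minor of $G(w)$, so its treewidth is at most $t$. Apply (R1) to it, and let $k\geq3$ be the treewidth of the resulting graph. Among the simple topological minors of that graph with treewidth at least $k$, let $H$ have the fewest vertices. It has at least four vertices, and it is 2-connected because treewidth is attained on a block. Suppose two vertices $y,y'$ separate $H$. Each of the two sides, with the edge $yy'$ added, is a smaller topological minor, and one of them has treewidth at least $k$. This is a contradiction. So $H$ is 3-connected, and it is cubic since its degrees are at most 3. \epf

The next claim gives explicit patterns of large width.

\begin{claim}\label{c:three}
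Let $\tau$ be $\mathtt{aabb}$, $\mathtt{abba}$ or $\mathtt{abcabc}$. For each $m\geq2$ one can build, in time polynomial in $m$, a word $w$ in which each letter occurs twice and such that $T(w)$ has a given $m\times m$ grid as a subgraph. For one of the two rules of Remark~\ref{r:copies}, the pattern obtained from $w$ avoids $\tau$ for every $M$.
\end{claim}

\pf For $\mathtt{aabb}$, list the cells of the grid row by row, and then column by column. Adjacent cells are consecutive in one of the two lists. Each letter, and each of its copies, occurs once in each half, so $\mathtt{aabb}$ is avoided.

For the other two cases, take letters $(r,i)$ with $r\in[0..2m-2]$ and $i\in[0..m-1]$. For $r\in[0..2m-1]$ put
\[Z_r=(r-1,0)\,(r,0)\,(r-1,1)\,(r,1)\,\ldots\,(r-1,m-1)\,(r,m-1),\]
omitting the pairs that are not letters. In $Z_{r+1}$, the letter $(r,i)$ is next to $(r+1,i)$ and to $(r+1,i-1)$, when they exist. So the map $(p,q)\mapsto(p+q,m-1-q)$, for $p,q\in[0..m-1]$, embeds the grid in the tour graph of $Z_0Z_1\ldots Z_{2m-1}$. This remains true if some of the $Z_r$ are reversed.

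For $\mathtt{abba}$, reverse none of them and use crossing copies. The first occurrences of the letters come in the same order as their second occurrences, which excludes $\mathtt{abba}$.

For $\mathtt{abcabc}$, reverse the $Z_r$ with $r$ odd and use nested copies. Letters with the same $r$ are nested, and letters whose indices $r$ differ by at least 2 occupy disjoint parts of the word. So two crossing letters have indices of opposite parity, and no three letters cross pairwise. \epf

We turn to patterns of small width. The \emph{core} of a word is obtained by deleting the letters that occur only once.

\begin{claim}\label{c:bounded}
If the core of $\tau$ is empty, $\mathtt{aa}$ or $\mathtt{abab}$, then the words avoiding $\tau$ have bounded width.
\end{claim}

\pf Put $s=|\tau|$. Then $\tau$ is contained in $\tau'=X_0\,\mathtt{a}\,X_1\,\mathtt{b}\,X_2\,\mathtt{a}\,X_3\,\mathtt{b}\,X_4$, where each $X_i$ consists of $s$ letters occurring nowhere else. By Claim~\ref{c:thin}, it suffices to bound $\tw(T(w))$ when $w$ avoids $\tau'$ and each letter occurs at most three times in $w$.

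Place the positions of $w$ in order on a circle. Join two positions if they are consecutive or have the same letter. This graph has $T(w)$ as a minor. Delete its first $L$ and last $L$ vertices, where $L=3(5s+2)$.

The ends of two crossing edges now spell $\mathtt{abab}$, and cut the rest of $w$ into five gaps. If all five had at least $L$ positions, each would have at least $5s+2$ distinct letters, and we could choose $X_0,\ldots,X_4$ greedily. So one of the three inner gaps is shorter, and an end of one edge is within distance $L$ of an end of the other. Each position shares its letter with at most two others, so every edge is crossed at most $8L$ times. By (R5), and after restoring the deleted vertices, the treewidth is $O(L)$. \epf

Between these two behaviours lies the class
\[\cC_0=\Av(\mathtt{abcabc},\,\mathtt{abcdefcbafed}).\]
The next two claims adapt known phenomena to words. An, Oh and Xue \cite{aox} proved that sparse outerstring graphs have logarithmic treewidth. Hickingbotham, Illingworth, Mohar and Wood \cite{himw} found circular drawings of graphs of large treewidth whose crossing graphs are 2-degenerate. We give direct proofs of what we need.

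\begin{claim}\label{c:log}
A word $w\in\cC_0$ of length $\ell\geq2$ has width $O(\log\ell)$.
\end{claim}

\pf Place the positions in order on a circle, and let $\com(I,J)$ be the number of letters occurring in both sets of positions $I$ and $J$. We first show:
\begin{quote}
$(*)$ If $I_1,I_2,I_3,I_4$ are disjoint circular intervals in this cyclic order, then $\com(I_1,I_3)<20$ or $\com(I_2,I_4)<20$.
\end{quote}
Suppose not. At most one interval passes from position $\ell$ to position 1. Cut it there, and keep a part for which both numbers remain at least 10. After a rotation of the names, the four intervals appear in $w$ from left to right. Choose five letters common to $I_1$ and $I_3$, and five others common to $I_2$ and $I_4$, with one occurrence in each of their two intervals. By the Erd\H{o}s--Szekeres theorem, three of the first five appear in $I_1$ and $I_3$ in the same order or in opposite orders. The same order would give $\mathtt{abcabc}$, so the orders are opposite. The other five letters behave likewise, and we obtain $\mathtt{abcdefcbafed}$. This proves $(*)$.

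Let $W$ be a set of vertices of $G(w)$. Give them weight 1, and move the weight of each letter to one of its positions. Remove at most three positions from the circle so that the rest splits into four intervals $I_1,\ldots,I_4$, each of weight at most $|W|/4$. By symmetry, assume $\com(I_2,I_4)<20$.

While $I_3$ has two positions or more, split it into halves $J$ and $J'$, with $J$ next to $I_2$. By $(*)$, $\com(J,I_4)<20$ or $\com(I_2,J')<20$. Move $J$ into $I_2$ in the first case, and $J'$ into $I_4$ otherwise. Each step adds less than 20 to $\com(I_2,I_4)$. Then treat $I_1$ in the same way. In the end $\com(I_2,I_4)=O(\log\ell)$, and at most five positions lie outside $I_2\cup I_4$. Each of $I_2,I_4$ has weight at most $3|W|/4$.

Delete the outside positions and their letters, the two ends of $I_2$, and the letters common to $I_2$ and $I_4$. Every remaining component consists of positions of only one of $I_2,I_4$, and of letters occurring only there. It thus has at most $3|W|/4$ vertices of $W$, and (R4) applies. \epf

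\begin{claim}\label{c:ruler}
For each $k\geq2$, the class $\cC_0$ has a word $\rho_k$ of width at least $k-1$ in which each letter occurs twice.
\end{claim}

\pf For $i\in[1..k]$, the \emph{points of level $i$} are the odd multiples of $2^{-i}$ in the real interval $(0,k)$. Create a letter of level $i$ for each two consecutive points of level $i$. To form $\rho_k$, scan all points from left to right. At each point write the letter that ends there and then the letter that starts there, when they exist.

Letters of the same level do not cross. Between the two ends of a letter lies at most one point of smaller level. So a letter crosses at most two letters of smaller level, and these do not cross each other. Considering a letter of largest level in a supposed occurrence, we see that both $\mathtt{abcabc}$ and $\mathtt{abcdefcbafed}$ are avoided.

For each $i<k$, the letters of level $i$ and their positions induce a connected subgraph of $G(\rho_k)$. For each $j\in[0..k-1]$, so do the positions written at the points of level $k$ in $(j,j+1)$, together with the letters joining two such points. These $2k-1$ subgraphs are disjoint. For $i<k$, the point $j+2^{-i}$ has level $i$ and is immediately followed by a point of level $k$ in $(j,j+1)$. Hence $G(\rho_k)$ has a $K_{k-1,k}$ minor, whose treewidth is $k-1$. \epf

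\section{Monotone circuits for binary constraints}\label{s:mon}

The following claim combines Razborov's approximation method \cite{razborov} with the parity instances used by Atserias, Bulatov and Dalmau \cite{abd}. The principle that failure of local consistency yields monotone lower bounds appears in Garg, G\"o\"os, Kamath and Sokolov \cite{ggks}. We include a proof for the case of a fixed graph.

\begin{claim}\label{c:mon}
Let $H$ be a connected cubic graph of treewidth at least $k\geq2$, and let $D$ be large enough. A monotone circuit that decides whether a binary CSP on $H$ with $D$ values has a solution, from the truth values of the statements ``$(\alpha,\alpha')\in R_e$'', has at least $D^k$ gates.
\end{claim}

\pf {\em Good labellings.} Give charge 1 to one vertex and charge 0 to the others. An edge set $Z$ \emph{violates} a vertex if its degree in $Z$ differs in parity from its charge. Every $Z$ violates some vertex. A \emph{label} of $y$ is a set of edges at $y$ whose size has the parity of the charge, so each vertex has four labels.

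Take $\beta$ from (R3). A labelling of a set $X$ of at most $k$ vertices is \emph{good} if it is induced by an edge set $Z$ that violates exactly one vertex, lying in $\beta(X)$. The empty labelling is good, and restrictions of good labellings are good. Moreover, a good labelling of $X$ extends to a good labelling of any $Y\supseteq X$ with $|Y|\leq k$. To see this, switch $Z$ along a path of $\beta(X)$ from the violated vertex to a vertex of $\beta(Y)$.

{\em Test instances.} A \emph{positive} instance is given by a uniformly random map $\varphi$ from the vertices to $[1..D]$. On each edge $yy'$ it allows only the pair $(\varphi(y),\varphi(y'))$. A \emph{negative} instance is given by independent uniformly random labels $\lambda(y,\alpha)$ of $y$, for all $y$ and $\alpha\in[1..D]$. It allows $(\alpha,\alpha')$ on $yy'$ when $\lambda(y,\alpha)$ and $\lambda(y',\alpha')$ form a good labelling of $\{y,y'\}$. A negative instance has no solution, since the labels of a solution would agree on every edge and define a set $Z$ violating no vertex.

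A \emph{term} is a set of at most $k$ pairs $(y,\alpha)$ with distinct vertices $y$. It \emph{accepts} $\varphi$ if it agrees with $\varphi$. It accepts $\lambda$ if the labels of its pairs form a good labelling, which has probability at least $4^{-k}$. A family of terms accepts when one of its terms does.

{\em Approximation.} Put $p=\lceil4^k(k+1)\ln D\rceil$ and $L=(k+1)!\,p^k$. By the sunflower lemma \cite{er}, any family of more than $L$ terms has $p$ terms whose pairwise intersections all equal one term $\kappa$. \emph{Plucking} replaces these terms by $\kappa$. It never removes an accepted $\varphi$. Condition on any labels for which $\kappa$ accepts $\lambda$. The $p$ terms then accept independently, each with probability at least $4^{-k}$ by the extension property. So a plucking makes $\lambda$ newly accepted with probability at most $(1-4^{-k})^p\leq D^{-k-1}$.

We attach to each gate a family of at most $L$ terms. An input gets its single term $\{(y,\alpha),(y',\alpha')\}$, the constant 0 gets the empty family, and the constant 1 gets the empty term. These families are exact on both kinds of instances. At an OR gate, take the union of the two families. At an AND gate, take all unions of a term from each family that are again terms. Then pluck until at most $L$ terms remain. This takes at most $L^2$ pluckings.

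Compare the new family with the OR or the AND of the two old ones. It wrongly accepts $\lambda$ only through a plucking, because restrictions of good labellings are good. It wrongly rejects $\varphi$ only if $\varphi$ agrees with a discarded union of more than $k$ pairs. Each of these two errors has probability at most $L^2D^{-k-1}$.

If the family of the output gate is empty, then every $\varphi$ is wrongly rejected at some gate. Otherwise this family accepts $\lambda$ with probability at least $4^{-k}$, and every such $\lambda$ is wrongly accepted at some gate. In both cases there are at least $4^{-k}D^{k+1}/L^2$ gates. For fixed $k$ we have $L=O(\log^kD)$, and the claim follows. \epf

\section{Complexity of sortedness constraints}\label{s:main}

We start with a single pattern. This result needs no complexity assumption.

\begin{thm}\label{t:exp}
There is an absolute constant $C$ such that every word $w$ of width $t\geq C$ satisfies
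\[t/(\log t)^C\ \leq\ \ex(w)\ \leq\ 2t+3.\]
\end{thm}

\pf A subword of $w$ has width at most $t$, since its graph is a minor of $G(w)$. An instance with such a pattern has at most $|w|+n$ values. So Claim~\ref{c:dp} gives the upper bound.

For the lower bound, take the subword $w'$ and the cubic minor $H$ of Claim~\ref{c:thin}, and let $k=\tw(H)$. By Claim~\ref{c:rem}, $H$ has a partition into $c=O(\log t)$ removable sets. Claim~\ref{c:csp} gives, for each $D$, a list $U$ with pattern contained in $w$ and with $n=O(D^{3c})$ variables, where the constant depends on $w$. After a substitution of its inputs, any checker for $U$ decides the binary CSPs on $H$ with $D$ values. By Claim~\ref{c:mon} it has at least $D^k$ gates for large $D$. Hence $\ex(w)\geq k/(3c)\geq t/\log^{O(1)}t$. \epf

For general algorithms we use the standard encoding of cliques on a grid (see \cite{gss}).

\begin{claim}\label{c:clique}
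Given a graph $\Gamma$, an integer $m\geq2$ and a model of the $m\times m$ grid as a minor of $T(w)$, one can build in polynomial time an instance as in Claim~\ref{c:circ}, for the word $w$, that has a support if and only if $\Gamma$ has a clique of size $m$.
\end{claim}

\pf The cell $(p,q)$ takes as its value an ordered pair of vertices of $\Gamma$, which must be equal if $p=q$ and adjacent if $p\neq q$. Neighbouring cells in a row must agree on the first vertex, and neighbouring cells in a column on the second. All these conditions can be put in the relations of the grid edges. The solutions correspond to the ordered cliques of size $m$. Apply Claim~\ref{c:csp}, with $c=4$ by Claim~\ref{c:rem}. \epf

\begin{thm}\label{t:class}
Let $\cC$ be a set of words.

a) If $\cC$ has bounded width, then $\Sort(\cC)$ is solvable in polynomial time, domain consistency on its instances can be enforced in polynomial time, and these instances have checkers of polynomial size.

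b) Otherwise, no polynomial bounds the size of their smallest checkers. If moreover $\cC$ is recursively enumerable, then $\Sort(\cC)$ is W[1]-hard with respect to the number of values, and so it is not polynomial unless FPT$=$W[1].
\end{thm}

\pf Part a) is Claim~\ref{c:dp}, and the first statement of b) follows from Theorem~\ref{t:exp}. For the second, let $(\Gamma,m)$ be an instance of {\sc Clique}. Enumerate $\cC$ until some word has a subword $w$ whose tour graph has an $m\times m$ grid minor. By Claim~\ref{c:thin} and (R2) the search ends, and its duration depends only on $m$. Claim~\ref{c:clique} then gives an equivalent instance of $\Sort(\cC)$. Its number of values, $2|w|-1$, depends only on $m$. \epf

In particular, {\sf sort}$(U,V)$ is W[1]-hard with respect to the number of values, a parameter for which the {\sf NValue} constraint is fixed-parameter tractable \cite{param}. For one forbidden word, the classification needs only P$\neq$NP.

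\begin{thm}\label{t:one}
Let $\tau$ be a non-empty word. If the core of $\tau$ is empty, $\mathtt{aa}$ or $\mathtt{abab}$, then $\Sort(\Av(\tau))$ is solvable in polynomial time, and so is domain consistency on its instances. Otherwise $\Sort(\Av(\tau))$ is NP-complete, even when the domains in $U$ are pairwise disjoint and have at most two values.
\end{thm}

\pf The first statement follows from Claims~\ref{c:bounded} and~\ref{c:dp}.

In the other case, $\tau$ contains $\mathtt{aaa}$, $\mathtt{aabb}$, $\mathtt{abba}$ or $\mathtt{abcabc}$. Indeed, if it avoids the first three, then the letters of its core occur twice and cross pairwise. There are at least three of them, and they give $\mathtt{abcabc}$.

Membership in NP is clear. We reduce from {\sc Clique} by applying Claim~\ref{c:clique} to the appropriate word of Claim~\ref{c:three}, and then making the domains disjoint by Remark~\ref{r:copies}. Any of the three words serves for $\mathtt{aaa}$. The resulting pattern avoids $\tau$, and each domain in $U$ has at most two values. \epf

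In {\sf sort}$(U,V,P)$, the variables of $P$ describe the sorting permutation. The constraint {\sf keysorting} also requires equal elements to keep their order.

\begin{cor}
For pairwise disjoint domains in $U$, the dichotomy of Theorem~\ref{t:one} also holds for {\sf sort}$(U,V,P)$, and for {\sf keysorting} on tuples of length one.
\end{cor}

\pf There are no ties, so stability is automatic. The domains in $P$ only forbid certain variables $u_i$ to have certain ranks $j$. By disjointness, such a prohibition amounts to deleting $\Dom(u_i)$ from $\Dom(v_j)$, which leaves the pattern unchanged. Domain consistency is enforced by fixing each variable to each of its values in turn, which keeps the pattern in $\Av(\tau)$. For hardness, give every variable of $P$ the domain $[1..n]$. \epf

The dichotomy does not extend to several forbidden words, unless FPT$=$W[1] or NP has quasi-polynomial algorithms.

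\begin{thm}\label{t:two}
Each of the following problems is solvable in time $N^{O(\log N)}$, and is not solvable in polynomial time unless FPT$=$W[1]:

a) $\Sort(\Av(\mathtt{abcabc},\mathtt{abcdefcbafed}))$;

b) $\Sort(\Av(\Phi))$ restricted to pairwise disjoint domains in $U$, for a certain finite set of words $\Phi$.
\end{thm}

\pf For a), the time bound follows from Claims~\ref{c:log} and~\ref{c:dp}, and the hardness from Claim~\ref{c:ruler} and Theorem~\ref{t:class}.

For b), consider words in which each letter occurs twice. Two letters $a,b$ are \emph{parallel} if, up to exchanging them, the word has the form $\ldots aXb\ldots bYa\ldots$ where $Y$ is the reverse of $X$. Parallel letters stay parallel when other letters are deleted. If $Y$ is not the reverse of $X$, then at most two further letters witness this: one that occurs a different number of times in $X$ and in $Y$, or two that occur in the same order in both.

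Call an occurrence of $\mathtt{abcdefcbafed}$ \emph{proper} if none of the pairs $\mathtt{ab}$, $\mathtt{bc}$, $\mathtt{de}$, $\mathtt{ef}$ is parallel. Let $\Phi$ consist of $\mathtt{aaa}$, $\mathtt{abcabc}$, and all words with at most 14 letters, each occurring twice, that have a proper occurrence. By the remarks above, the pattern of an instance avoids $\Phi$ exactly when each letter occurs twice, no three letters cross pairwise, and there is no proper occurrence.

Let $w$ be such a pattern. Its letters split into maximal classes of pairwise parallel letters. Each class fills two intervals of positions, which are mirror images of each other. Keeping one letter per class gives a word $w'\in\cC_0$, so $\tw(T(w'))=O(\log N)$ by Claim~\ref{c:log}. In $G(w)$, each class forms a ladder with subdivided rungs, and all other edges join corners of ladders. Take a tree decomposition of $T(w')$, and replace each letter by the at most four corners of its ladder. Then attach, for each ladder, a decomposition of constant width with its corners in every bag. This shows that $w$ has width $O(\log N)$, and Claim~\ref{c:dp} applies.

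For hardness, the graphs $T(\rho_k)$ have unbounded treewidth, by Claim~\ref{c:ruler} and the inequality $\tw(G(\rho_k))+1\leq4(\tw(T(\rho_k))+1)$ from the proof of Claim~\ref{c:thin}. Given $(\Gamma,m)$, find by (R2) a $k$ such that $T(\rho_k)$ has an $m\times m$ grid minor. Apply Claim~\ref{c:clique}, and take nested copies.

Copies of one letter are parallel, do not cross, and fill their two blocks. So in an occurrence of $\mathtt{abcabc}$, or in a proper occurrence, all letters would be copies of distinct letters of $\rho_k$. This is impossible since $\rho_k\in\cC_0$. The pattern therefore avoids $\Phi$. As $k$ depends only on $m$, a polynomial algorithm for b) would put {\sc Clique} in FPT. \epf

\section{Conclusion}\label{s:conc}

For equal or disjoint domains in $U$, the width of the pattern determines the exponent of monotone circuits for {\sf sort}$(U,V)$ up to a polylogarithmic factor. Assuming FPT$\neq$W[1], it also determines which recursively enumerable classes of patterns are tractable.

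Three questions remain open. We do not know whether $\ex(w)$ is always linear in the width. Theorems~\ref{t:exp} and~\ref{t:class} use repeated domains and fixed variables, so arbitrary classes of pairwise disjoint domains are not classified. Finally, domains that overlap without being equal include the classical interval case, and a classification covering them would have to combine width with the tractability of intervals.

\begin{thebibliography}{99}\small
\bibitem{aox} S. An, E. Oh, J. Xue. Sparse outerstring graphs have logarithmic treewidth. In {\em ESA}, 2024.
\bibitem{acp} S. Arnborg, D. Corneil, A. Proskurowski. Complexity of finding embeddings in a $k$-tree. {\em SIAM J. Algebraic Discrete Methods} 8, 1987.
\bibitem{abd} A. Atserias, A. Bulatov, V. Dalmau. On the power of $k$-consistency. In {\em ICALP}, 2007.
\bibitem{pearl} N. Beldiceanu, M. Carlsson et al. A modelling pearl with sortedness constraints. In {\em GCAI}, 2015.
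\bibitem{param} C. Bessiere et al. The parameterized complexity of global constraints. In {\em AAAI}, 2008. arXiv:0903.0467.
\bibitem{bknw} C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. In {\em IJCAI}, 2009.
\bibitem{guernalec} N. Bleuzen-Guernalec, A. Colmerauer. Narrowing a $2n$-block of sortings in $O(n\log n)$. In {\em CP}, 1997.
\bibitem{cc} C. Chekuri, J. Chuzhoy. Degree-3 treewidth sparsifiers. In {\em SODA}, 2015.
\bibitem{book} M. Cygan et al. {\em Parameterized Algorithms}. Springer, 2015.
\bibitem{er} P. Erd\H{o}s, R. Rado. Intersection theorems for systems of sets. {\em J. London Math. Soc.} 35, 1960.
\bibitem{ggks} A. Garg, M. G\"o\"os, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. In {\em STOC}, 2018.
\bibitem{gss} M. Grohe, T. Schwentick, L. Segoufin. When is the evaluation of conjunctive queries tractable? In {\em STOC}, 2001.
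\bibitem{himw} R. Hickingbotham, F. Illingworth, B. Mohar, D. R. Wood. Treewidth, circle graphs and circular drawings. {\em SIAM J. Discrete Math.} 38, 2024.
\bibitem{jk} V. Jel\'inek, J. Kyn\v{c}l. Hardness of permutation pattern matching. In {\em SODA}, 2017.
\bibitem{klazar} M. Klazar. On $abab$-free and $abba$-free set partitions. {\em European J. Combin.} 17, 1996.
\bibitem{marx} D. Marx. Can you beat treewidth? {\em Theory of Computing} 6, 2010.
\bibitem{mehlhorn} K. Mehlhorn, S. Thiel. Faster algorithms for bound-consistency of the sortedness and the alldifferent constraint. In {\em CP}, 2000.
\bibitem{older} W. Older, G. Swinkels, M. van Emden. Getting to the real problem: experience with BNR Prolog in OR. In {\em Practical Application of Prolog}, 1995.
\bibitem{eth} OpenAI. The exponential time hypothesis is false. OpenAI Math Release preprint, October 2026.
\bibitem{razborov} A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. {\em Dokl. Akad. Nauk SSSR} 281, 1985.
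\bibitem{rs} N. Robertson, P. D. Seymour. Graph minors V: excluding a planar graph. {\em J. Combin. Theory B} 41, 1986.
\bibitem{rusu} I. Rusu. NP-hardness of sortedness constraints. arXiv:1506.02442, 2015.
\bibitem{ss} M. Samer, S. Szeider. Tractable cases of the extended global cardinality constraint. {\em Constraints} 16, 2011.
\bibitem{st} P. D. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. {\em J. Combin. Theory B} 58, 1993.
\bibitem{wt} D. R. Wood, J. A. Telle. Planar decompositions and the crossing number of graphs with an excluded minor. {\em New York J. Math.} 13, 2007.
\bibitem{zhou} J. Zhou. A constraint program for solving the job-shop problem. In {\em CP}, 1996.
\end{thebibliography}

\end{document}
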